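# Attainable conditional covariance matrices for dimension reduction

Claude

*Autonomous unpublished manuscript*

**Abstract.** Let $X\in\mathbb R^p$ have a given law. We ask which matrices equal $\operatorname{Cov}(\mathbb E[X|Y])$ for some real response $Y$. We prove that if $X$ is sub-Gaussian, then every matrix between $0$ and $c\operatorname{Cov}(X)$ is attained, where $c>0$ depends only on the sub-Gaussian constant. No density, independence or linearity condition is required. If $X$ has no atoms, the response can be taken from a regression model with any prescribed noise. The tail condition is sharp: under any faster growth of the moments, the constant can tend to zero with the dimension. The proof rests on a minoration for sub-Gaussian processes whose index set projects onto a box.

## 1 Introduction

Consider the regression model

$$Y=\varphi(X)+\epsilon, \tag{1}$$

where the design $X\in\mathbb R^p$ has covariance matrix $\Gamma$ and the noise $\epsilon$ is independent of $X$. Sliced inverse regression (Li, 1991) reduces the dimension of $X$ through the leading eigenvectors of

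$$\Sigma=\operatorname{Cov}(\mathbb E[X|Y]).$$

Da Veiga, Loubes and Solís (2011) estimate each entry of $\Sigma$ efficiently from the triple $(X_i,X_j,Y)$. Their estimator need not be positive semidefinite, and they propose to set its negative eigenvalues to zero.

This proposal raises a question about the parameter itself. Once the design is given, is positivity the only constraint on a small conditional covariance matrix? Clearly $0\preceq\Sigma\preceq\Gamma$. But a singular $\Sigma$, the case of interest in dimension reduction, requires a response that is informative in some directions and leaves the conditional mean exactly unchanged in all the others.

The set of attainable matrices has been studied in Bayesian persuasion. We refer to Tamura (2018), who showed that it is the whole interval $0\preceq\Sigma\preceq\Gamma$ for Gaussian $X$. Massicot and Langbort (2022) proved that this happens exactly when the standardized design is rotation invariant, and noted how little is known for other laws; see also Eaton (1986). For finitely supported laws, Sayin and Başar (2019) described the set through completely positive matrices indexed by the support.

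Some results from other fields bear on the question. Hall and Li (1993) showed that most low-dimensional projections of a design have an approximately linear regression. When $X$ is a sub-Gaussian system of real characters of a compact abelian group, theorems of Pisier (1978) and Drury (1974) on Sidon sets give the small diagonal matrices. Ball and Prodromou (2009) proved that every central section of $[-1,1]^p$ carries a probability measure whose second moment matrix dominates the identity of the section. We know of no earlier dimension-free answer under a tail condition alone.

We show that for a sub-Gaussian design, positivity is the only constraint in a neighborhood of zero whose size does not depend on $p$. We also show that no weaker bound on the growth of the moments suffices, and that the laws of the pairs $(X_i,X_j)$ do not determine the order of this size.

Section 2 reduces the question to a lower bound on an expected maximum. Section 3 gives the assumption and the main results, and Section 4 states the lower bound. The proofs are in Section 6.1 and the technical lemmas in Section 6.2.

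## 2 Methodology

Let $X$ be centered and square integrable, with $\Gamma$ invertible. A *response* is any real random variable defined jointly with $X$, possibly on an enlarged probability space. Set

$$\mathcal S(X)=\{\operatorname{Cov}(\mathbb E[X|Y]) : Y\text{ is a response}\},$$

$$\kappa(X)=\sup\{t\ge0 : S\in\mathcal S(X)\text{ whenever }0\preceq S\preceq t\Gamma\}.$$

The number $\kappa(X)\in[0,1]$ is unchanged by invertible linear maps. We may therefore suppose that $X$ is *isotropic*, meaning centered with $\Gamma=I$. The set $\mathcal S(X)$ is convex, since we can choose one of two responses at random and report the choice along with the value.

The matrix $\operatorname{Cov}(\mathbb E[X|Y])$ has its range in a subspace $F$ if and only if $\mathbb E[X|Y]\in F$ almost surely. If $Y$ has finitely many values, this is one linear constraint for each value, with a Lagrange multiplier in $F^\perp$. The multipliers lead to the following definition.

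Let $e_1,\dots,e_k$ be an orthonormal basis of $F$, and let $P_F$ be the orthogonal projection onto $F$. A *lifted box* with half-sides $a_1,\dots,a_k>0$ is a family of vectors $v_y\in\mathbb R^p$, indexed by $y\in\{-1,1\}^k$, such that

$$P_Fv_y=\sum_{i=1}^k a_iy_ie_i .$$

The components of the $v_y$ in $F^\perp$ are arbitrary.

**Proposition 1 (Reduction to lifted boxes).** *Let $X$ be isotropic and $\theta>0$. Suppose that every lifted box, over every subspace, satisfies*

$$\mathbb E\max_y\langle X,v_y\rangle\ge\theta\sum_{i=1}^k a_i. \tag{2}$$

*Then $\kappa(X)\ge\theta^2$.*

Under the linearity condition $\mathbb E[X|P_FX]=P_FX$, Jensen's inequality removes the components in $F^\perp$ from (2). Our main task is to control these components without that condition.

## 3 Main Results

### 3.1 Notations and Assumptions

The letters $c$ and $C$ denote positive universal constants, which may change from line to line. We write $|\cdot|$ for the Euclidean norm and $\|\cdot\|_{HS}$ for the Hilbert–Schmidt norm. A design is *symmetric* if $X$ and $-X$ have the same law.

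**Assumption 1.** *For some $L\ge1$ and all $u\in\mathbb R^p$,*

$$\mathbb E\exp\langle u,X\rangle\le\exp\big(L^2\langle\Gamma u,u\rangle/2\big).$$

This is the usual sub-Gaussian condition of high-dimensional statistics. It allows discrete designs, mixtures and dependent coordinates.

### 3.2 Attainable matrices and the tail threshold

**Theorem 1.** *Let Assumption 1 hold. Then every symmetric matrix $S$ with*

$$0\preceq S\preceq cL^{-6}\,\Gamma$$

*equals $\operatorname{Cov}(\mathbb E[X|Y])$ for some response $Y$. If $X$ is symmetric, $L^{-6}$ can be replaced by $(L\log 2L)^{-2}$.*

The response can be taken from model (1).

**Corollary 1.** *Suppose that the law of $X$ has no atoms, and let $\epsilon$ be any real random variable independent of $X$. If $0\preceq S\prec\kappa(X)\Gamma$, there is a measurable $\varphi$ with finitely many values such that*

$$\operatorname{Cov}\big(\mathbb E[X\,|\,\varphi(X)+\epsilon]\big)=S.$$

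*Under Assumption 1, this applies whenever $0\preceq S\preceq cL^{-6}\Gamma$.*

Theorem 1 has three immediate consequences for an isotropic design satisfying Assumption 1.

1. Suppose that a symmetric estimate $\widehat\Sigma$ has all its eigenvalues below $cL^{-6}$. Setting the negative ones to zero gives a true conditional covariance matrix for the same design. This matrix is therefore the Hilbert–Schmidt projection of $\widehat\Sigma$ onto $\mathcal S(X)$.
2. For every symmetric $A$, the supremum of $\operatorname{tr}(A\Sigma)$ over all responses is at least $cL^{-6}\operatorname{tr}A_+$, where $A_+$ is the positive part of $A$. So Tamura's upper bound $\operatorname{tr}A_+$ is accurate up to a dimension-free factor.
3. If $X$ lies in a closed convex set $B$, every section $B\cap F$ carries a centered sub-Gaussian vector with covariance $cL^{-6}P_F$. Up to the constant, this extends the theorem of Ball and Prodromou from the cube to all such sets $B$.

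The next theorem shows how much the low-dimensional marginals of the design can guarantee.

**Theorem 2.** *For $2\le r\le p$, let $\kappa(p,r)$ be the infimum of $\kappa(X)$ over the symmetric designs in $\mathbb R^p$ of which any $r$ coordinates are independent and uniform on $[-1,1]$. Then*

$$\frac{c\,r}{p\log^2(ep/r)}\le\kappa(p,r)\le\frac{C\,r\log(ep/r)}{p}.$$

For $r=2$, all pairs $(X_i,X_j)$ have the same law as under the uniform design on the cube. That design has $\kappa\ge c$, whereas $\kappa(p,2)\le C\log(p)/p$. The designs of Theorem 2 satisfy Assumption 1 with $L^2=6ep/r$, so the symmetric bound in Theorem 1 is optimal up to powers of $\log 2L$.

Together, the two theorems identify the threshold.

**Corollary 2.** *Let $1\le w(1)\le w(2)\le\cdots$. Consider the isotropic designs, in all dimensions, such that*

$$\mathbb E\langle X,u\rangle^{2q}\le w(q)^{2q}\,(2q-1)!!\qquad\text{for all }|u|=1\text{ and all integers }q\ge1.$$

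*The infimum of $\kappa(X)$ over these designs is positive if and only if $w$ is bounded.*

For example, tails of order $\exp(-t^\alpha)$ with $0<\alpha<2$ correspond to $w(q)=q^{1/\alpha-1/2}$. Taking $r$ of order $p^{\alpha/2}$ gives designs with these tails and $\kappa(X)\le Cp^{\alpha/2-1}\log p$.

## 4 Minoration over lifted boxes

We now state the inequality required by Proposition 1.

**Theorem 3.** *Let $X$ be isotropic and satisfy Assumption 1. Then (2) holds for every lifted box with $\theta=cL^{-3}$. If $X$ is symmetric, it holds with $\theta=c/(L\log2L)$.*

To prove it, we select a point $V(g)$ in the convex hull of the $v_y$ as a function of a Gaussian vector $g$, and we correlate $g$ with $X$. The mean of $\langle X,V(g)\rangle$ is a power series in the correlation. Its linear term gives a gain, and the other terms are bounded by the size of $V$. This alone is insufficient, because the components in $F^\perp$ may be arbitrarily large.

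We therefore choose $V$ by a penalized maximization. At a suitable penalty, the maximizer is about $R\ge1$ times larger than the box and is regular at that scale. After conditioning, it has a linear part of the same size, up to powers of $\log 2R$. Thus large components in $F^\perp$ produce a large maximum themselves, and the final bound is uniform in $R$.

Some ingredients are classical. Isolating the linear term with the Ornstein–Uhlenbeck semigroup comes from the theory of $K$-convexity (Pisier, 1989), and was applied to sub-Gaussian systems by Pisier (2017). The Lipschitz estimate in Lemma 1 adapts the usual one for proximal maps. The entropy bound in Lemma 3 is the argument of Bobkov and Götze (1999).

We also use the comparison theorem of van Handel (2025), for which Song and Talagrand (2026) give a short proof. It provides a universal $C_0\ge1$ such that, for $X$ as in Theorem 3 and $G$ standard Gaussian in $\mathbb R^p$, we have $\mathbb Ef(X)\le\mathbb Ef(C_0LG)$ for all convex $f$. By Strassen (1965), there is then a coupling with $X=C_0L\,\mathbb E[G|X]$. For this coupling,

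$$\mathbb E[XG^\top]=\frac{1}{C_0L}\,I. \tag{3}$$

## 5 Conclusion

For a sub-Gaussian design, the attainable conditional covariance matrices fill a fixed multiple of the interval between $0$ and $\Gamma$. Their range can be prescribed exactly, in any dimension. Among bounds on the growth of moments, the sub-Gaussian one is necessary for this property.

We have not optimized the universal constants, which are very small. We do not know whether $L^{-6}$ can be improved to $L^{-2}$, up to logarithms, without symmetry. Finally, our responses depend on all of $X$. We do not claim that they follow an index model on the range of $\Sigma$.

## 6 Appendix

### 6.1 Proofs

**Proof of Proposition 1.** Let $A=\sum_{i\le k}a_ie_ie_i^\top$, with $a_i>0$ and the $e_i$ orthonormal, and let $F$ be its range. We identify $y\in\{-1,1\}^k$ with $\sum_i y_ie_i$.

A response with values in $\{-1,1\}^k$ is given by functions $\pi_y(x)\ge0$ that sum to one. Let $\mathcal Z$ be the set of the resulting families $z=(\mathbb E[X\pi_y(X)])_y$. It is convex, and it is compact because the set of families $(\pi_y)$ is weak-$*$ compact in $\mathbb L^\infty$. For any vectors $w_y\in F^\perp$, inequality (2) gives

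$$\max_{z\in\mathcal Z}\sum_y\langle z_y,Ay+w_y\rangle=\mathbb E\max_y\langle X,Ay+w_y\rangle\ge\theta\operatorname{tr}A.$$

By the minimax theorem, a single $z\in\mathcal Z$ satisfies this lower bound for all $(w_y)$. This forces $z_y\in F$ for every $y$. For the corresponding response, $M=\mathbb E[X|Y]$ lies in $F$ and $\mathbb E\langle M,AY\rangle\ge\theta\operatorname{tr}A$. Since $\langle AY,Y\rangle=\operatorname{tr}A$, the Cauchy–Schwarz inequality gives

$$\mathbb E\langle AM,M\rangle\ge\theta^2\operatorname{tr}A. \tag{4}$$

Now let $0\preceq S\prec\theta^2I$, and let $\mathbb S$ be the space of symmetric matrices whose range lies in that of $S$. For $A\in\mathbb S$, apply (4) to $A_+$, using a constant response if $A_+=0$. Since $M$ lies in the range of $A_+$, we obtain $\Sigma\in\mathcal S(X)\cap\mathbb S$ with $\operatorname{tr}(A\Sigma)\ge\theta^2\operatorname{tr}A_+$.

The right side is the support function of $\mathcal I=\{S'\in\mathbb S:0\preceq S'\preceq\theta^2I\}$. Hence the closure of the convex set $\mathcal S(X)\cap\mathbb S$ contains $\mathcal I$. The set itself then contains the interior of $\mathcal I$ in $\mathbb S$, and in particular it contains $S$. ∎

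**Proof of Theorem 1.** Standardize $X$, and combine Proposition 1 with Theorem 3. ∎

**Proof of Corollary 1.** We may suppose $S\neq 0$. With $\mathbb S$ as above, $S$ is interior to $\mathcal S(X)\cap\mathbb S$ in $\mathbb S$. Replacing a response by a function of it keeps its matrix in $\mathbb S$. By martingale convergence, responses with finitely many values therefore give a dense subset of $\mathcal S(X)\cap\mathbb S$.

It follows that $S$ is interior to a simplex $\Delta\subset\mathbb S$ whose vertices come from such responses. We give these responses disjoint sets of integer values. For $S'\in\Delta$, let $Y_{S'}$ be their mixture with the barycentric coordinates of $S'$ as weights. Its matrix is $S'$. The probabilities $\pi_y$ of its values are affine in $S'$, and the conditional means $m_y$ of $X$ do not depend on $S'$.

Take $\epsilon$ independent of $(X,Y_{S'})$. For $t>0$, let $f_y$ be the density of $ty+\epsilon$ with respect to the sum $\lambda$ of these finitely many laws. Then

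$$\Psi_t(S'):=\operatorname{Cov}(\mathbb E[X\,|\,tY_{S'}+\epsilon])=\int\frac{(\sum_y\pi_yf_ym_y)(\sum_y\pi_yf_ym_y)^\top}{\sum_y\pi_yf_y}\,d\lambda, \tag{5}$$

with $0/0=0$. This matrix lies in $\mathbb S$ and is continuous in $S'$ by dominated convergence. Rounding recovers $Y_{S'}$ when $|\epsilon|<t/2$. So the positive semidefinite matrix $S'-\Psi_t(S')$ has trace at most $4\max_y|m_y|^2\,\mathbb P(|\epsilon|\ge t/2)$.

For large $t$, the map $S'\mapsto S+S'-\Psi_t(S')$ therefore sends $\Delta$ into itself. Brouwer's theorem gives $S'$ with $\Psi_t(S')=S$.

Finally, we use the theorem of Dvoretzky, Wald and Wolfowitz (1951). Under an atomless law, a finite randomized partition can be replaced by a deterministic one that preserves the integrals of finitely many integrable functions over each cell. Applied to $1,x_1,\dots,x_p$, it gives a function $\varphi_0(X)$ with the same $\pi_y$ and $\pi_ym_y$ as $Y_{S'}$. By (5), we can take $\varphi=t\varphi_0$. ∎

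**Proof of Theorem 2.** Let $X$ be such a design, and set $Z=\sqrt3\langle X,u\rangle$ with $|u|=1$. If $2q\le r$, then $\mathbb EZ^{2q}$ is the same as for independent coordinates. The even moments $3^j/(2j+1)$ of $\sqrt3X_i$ are at most the Gaussian ones. If $2q>r$, we use $Z^2\le3p$ and $(2q-1)!!\ge(q/e)^q$. We obtain

$$\mathbb EZ^{2q}\le\begin{cases}(2q-1)!!&\text{if }2q\le r,\\ (6ep/r)^q\,(2q-1)!!&\text{if }2q>r.\end{cases} \tag{6}$$

The odd moments vanish, so Assumption 1 holds with $L^2=6ep/r$. Theorem 1 gives the lower bound.

For the upper bound we use the standard construction of $r$-wise independent signs from linear codes (Alon, Babai and Itai, 1986). Let $n$ be the least integer with $2^n>(ep/r)^r$. Since $\sum_{i\le r}\binom pi\le(ep/r)^r$, we can choose $z_1,\dots,z_p\in\mathbb F_2^n$ successively so that any $r$ of them are linearly independent.

Let $\zeta$ be uniform on $\mathbb F_2^n$, let $\xi_0$ be an independent fair sign, and put $\xi_i=\xi_0(-1)^{z_i\cdot\zeta}$ for $1\le i\le p$. The vector $\xi$ is symmetric, and any $r$ of its coordinates are independent fair signs. It takes $N\le4(ep/r)^r$ values, whose convex hull we call $B$. With independent copies $\xi^{(t)}$, set

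$$X=\sum_{t\ge1}2^{-t}\xi^{(t)}.$$

This design is symmetric, lies in $B$, and has $r$-wise independent uniform coordinates.

The estimate of Pajor and Tomczak-Jaegermann (1986) states that every symmetric convex body $B\subset\mathbb R^p$, $p\ge2$, has a section $B\cap F$ of dimension $\lceil p/2\rceil$ and radius at most $Cp^{-1/2}\,\mathbb E\sup_{x\in B}\langle G,x\rangle$. Here the expectation is at most $\sqrt{2p\log N}$.

If a response has matrix $tP_F/3$, then $\mathbb E[X|Y]\in B\cap F$. Taking traces gives $tp/6\le C\log N$. Since $\Gamma=I/3$, the upper bound follows. ∎

**Proof of Corollary 2.** If $w$ is bounded, Assumption 1 holds with $L\le C\sup w$, by the standard equivalence of the sub-Gaussian conditions. Theorem 1 then applies.

Suppose that $w$ is unbounded, and fix an integer $t\ge2$. Choose $r\ge2$ such that $w(q)^2\ge6et$ whenever $2q>r$, and let $p=tr$. By (6), the design constructed above belongs to the class after multiplication by $\sqrt3$. It has $\kappa\le C\log(et)/t$, which tends to zero as $t\to\infty$. ∎

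**Proof of Theorem 3.** Let $T$ be the convex hull of the $v_y$, and let $m=\mathbb E\max_{v\in T}\langle X,v\rangle$.

*Blocks.* Order the half-sides so that $a_1\ge\dots\ge a_k$, and let $J$ be the largest integer with $2^{J+1}-1\le k$. For $0\le j\le J$, set

$$F_j=\operatorname{span}\{e_i:2^j\le i<2^{j+1}\},\qquad b_j=a_{2^{j+1}-1},\qquad s=\sum_{j=0}^J2^jb_j.$$

Then $\sum_ia_i\le a_1+\sum_j2^{j+1}b_j\le3s$, so it suffices to bound $m$ from below in terms of $s$. From now on $F=F_0\oplus\dots\oplus F_J$, and $P_j$ is the projection onto $F_j$. We write $x=(x_0,\dots,x_J)$ for the blocks of $x\in F$. The set $P_FT$ contains the box with half-side $b_j$ in each coordinate of $F_j$.

Let $\gamma$ be the standard Gaussian measure on $F$. Denote by $(\cdot,\cdot)$ and $\|\cdot\|$ the inner product and norm of $\mathbb L^2(\gamma;\mathbb R^p)$. For $V$ in this space, let $V^{(d)}$ be its component of Hermite degree $d$, and let

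$$D_jV=\mathbb E_\gamma[V|x_{\le j}]-\mathbb E_\gamma[V|x_{<j}].$$

The $D_j$ are mutually orthogonal projections, diagonal in the Hermite basis, and $\sum_jD_jV=V-\mathbb E_\gamma V$. For $g\sim\gamma$, Mehler's formula reads

$$\mathbb E\,V\big(\rho x+\sqrt{1-\rho^2}\,g\big)=\sum_{d\ge0}\rho^dV^{(d)}(x). \tag{7}$$

*Selection.* Lemmas 1 and 2 provide an integer $n\ge0$, maps $U_h:F\to T$ and linear contractions $O(h):F\to\mathbb R^p$, measurable in $h\in F$. With

$$R=2^n,\qquad\delta=\frac1{16(n+1)^2}, \tag{8}$$

and with $h,g\sim\gamma$ independent, they satisfy

$$\mathbb E\langle O(h)g,U_h(g)\rangle\ge\frac{\delta^2}{12}Rs,\qquad \sum_j2^{j/2}\,\mathbb E\|D_jU_h\|\le4Rs. \tag{9}$$

*Coupling.* Take $(X,G)$ as in (3), and take $h,g,g'\sim\gamma$ independent of each other and of $(X,G)$. Set

$$Z=O(h)^\top G+\big(I-O(h)^\top O(h)\big)^{1/2}g'.$$

Given $h$, the vector $Z$ has law $\gamma$ and $X$ keeps its law. Let $\Phi_h(x)=\mathbb E[X|Z=x,h]$. Then $\Phi_h^{(0)}=0$, and (3) gives $\Phi_h^{(1)}(x)=O(h)x/(C_0L)$.

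For $|\rho|\le1/4$, define

$$\psi(\rho)=\mathbb E\big\langle X,U_h\big(\rho Z+\sqrt{1-\rho^2}\,g\big)\big\rangle .$$

Since $U_h$ has values in $T$, we have $\psi(\rho)\le m$. By (7), $\psi(\rho)=\sum_{d\ge1}\psi_d\rho^d$ with $\psi_d=\mathbb E(\Phi_h^{(d)},U_h)$.

Put $\eta=\delta^2/(12C_0)$. From (9) and Lemma 3, applied conditionally on $h$, we get

$$\psi_1\ge\frac{\eta Rs}{L},\qquad|\psi_d|\le\mathbb E\sum_j\|D_j\Phi_h^{(d)}\|\,\|D_jU_h\|\le2^{d+2}LRs. \tag{10}$$

*General designs.* For $0\le\rho\le1/4$, the bounds (10) give

$$m\ge\frac{\rho\eta Rs}{L}-32\rho^2LRs.$$

The choice $\rho=\eta/(64L^2)$ yields $m\ge\eta^2Rs/(128L^3)$. By (8), $\eta^2R$ is a universal multiple of $2^n(n+1)^{-8}$, which is bounded away from zero for $n\ge0$. Hence $m\ge cs/L^3$.

*Symmetric designs.* Now $|\psi(\rho)|\le m$. By (10), the Taylor polynomial of $\psi$ of degree $N$ is bounded by $m+2^{2-N}LRs$ on $[-1/4,1/4]$. Bernstein's inequality for its derivative at zero gives

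$$\frac{\eta Rs}{L}\le4N\big(m+2^{2-N}LRs\big).$$

Let $N$ be the least positive integer with $N2^{-N}\le\eta/(32L^2)$. Then $m\ge\eta Rs/(8NL)$ and $N\le C(n+1)\log2L$. Since $2^n(n+1)^{-5}$ is bounded away from zero, we conclude that $m\ge cs/(L\log2L)$. ∎

### 6.2 Technical Results

We keep the notation of the proof of Theorem 3, and set

$$Q(V)=\sum_jb_j^{-1}\|D_jV\|^2=\sum_{d\ge1}Q(V^{(d)}).$$

**Lemma 1 (A regular selection).** *There are an integer $n\ge0$ and a measurable map $V:F\to T$ such that, with $R$ and $\delta$ as in (8):*

*(a) $Q(V)\ge\delta R^2s$;*

*(b) $\sum_{d\ge1}d\,Q(V^{(d)})\le R^2s$;*

*(c) for every $j$ and almost every $x_{<j}$, the map $x_j\mapsto D_jV(x_{<j},x_j)$ agrees almost everywhere with an $Rb_j$-Lipschitz map.*

**Proof of Lemma 1.** For $\beta\ge0$, consider the functional

$$\mathcal J_\beta(V)=\sum_j\Big\{(D_jV,x_j)-\frac{\|P_jD_jV\|^2+\beta\|D_jV\|^2}{2b_j}\Big\}=\mathcal J_0(V)-\frac\beta2Q(V).$$

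It is continuous and concave. The maps with values in $T$ form a bounded closed convex subset of $\mathbb L^2$, so $\mathcal J_\beta$ has a maximizer $V_\beta$ on that set. Let $\omega(\beta)$ be the maximum.

(a) Choose a $T$-valued map $W$, constant on each orthant, with $P_jW(x)=b_j\operatorname{sign}(x_j)$ coordinatewise for every $j$. Then

$$\lim_{\beta\downarrow0}\omega(\beta)\ge\mathcal J_0(W)=\big(\sqrt{2/\pi}-1/2\big)s>0.29\,s.$$

On the other hand, the inequality $\langle v,x_j\rangle-5|P_jv|^2/(2b_j)\le b_j|x_j|^2/10$ shows that $\omega(4)\le s/10$. Testing $\mathcal J_{4\beta}$ on $V_\beta$ gives

$$\omega(\beta)-\omega(4\beta)\le\tfrac32\,\beta\,Q(V_\beta).$$

Summing over $\beta=4^{-n}$, $n\ge0$, we find $\sum_n4^{-n}Q(V_{4^{-n}})\ge s/8$. Since $\sum_n1/(16(n+1)^2)<1/8$, there is an $n$ for which $V=V_{4^{-n}}$ satisfies (a). We fix this $n$, this $V$, and $\beta=R^{-2}$.

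(b) Put $\ell=\sum_j(D_jV,x_j)$ and

$$q_d=\sum_jb_j^{-1}\|P_jD_jV^{(d)}\|^2+\beta\,Q(V^{(d)}).$$

By (7), the map $\sum_d\rho^dV^{(d)}$ has values in $T$ for $0\le\rho<1$. Its value under $\mathcal J_\beta$ is $\rho\ell-\frac12\sum_d\rho^{2d}q_d$. The optimality of $V$ gives

$$\sum_dq_d\,\frac{1-\rho^{2d}}{2(1-\rho)}\le\ell.$$

Letting $\rho\uparrow1$, we get $\sum_ddq_d\le\ell$. Only $V^{(1)}$ contributes to $\ell$, so the Cauchy–Schwarz inequality gives $\ell\le\sqrt{sq_1}\le\sqrt{s\ell}$. Thus $\ell\le s$, and (b) follows from $q_d\ge R^{-2}Q(V^{(d)})$.

(c) Fix $j$. Let $H=(P_j+\beta I)/b_j$ and

$$\Delta=D_jV(x_{<j},x_j)-D_jV(x_{<j},x_j').$$

Let $\chi(x_{<j},x_j,x_j')$ be the indicator of the set where $\langle H\Delta,\Delta\rangle>\langle\Delta,x_j-x_j'\rangle$. It is symmetric in $x_j$ and $x_j'$. With $\gamma_j$ the standard Gaussian measure on $F_j$, define

$$\mathcal Lf(x)=\int\chi(x_{<j},x_j,x_j')\,\big[f(x_{<j},x_j',x_{>j})-f(x)\big]\,d\gamma_j(x_j').$$

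For $0\le t\le1$, the operator $\mathcal K_t=I+t\mathcal L$ is a self-adjoint Markov operator, and it fixes the functions that do not depend on $x_j$. In particular $\mathcal K_tV$ has values in $T$. Moreover,

$$D_l\mathcal K_tV=D_lV\quad(l<j),\qquad D_l\mathcal K_tV=\mathcal K_tD_lV\quad(l\ge j).$$

Compare $\mathcal J_\beta(\mathcal K_tV)$ with $\mathcal J_\beta(V)$ term by term. The terms with $l<j$ do not change. For $l>j$, the linear part does not change because $\mathcal K_tx_l=x_l$, and the penalty does not increase because $\mathcal K_t$ is a contraction. By optimality, the $j$-th term has a nonpositive derivative at $t=0$. By the symmetry of $\chi$, that derivative is

$$(\mathcal LD_jV,\;x_j-HD_jV)=\frac12\iint\chi\,\big[\langle H\Delta,\Delta\rangle-\langle\Delta,x_j-x_j'\rangle\big]\,d\gamma_j(x_j')\,d\gamma(x).$$

Hence $\chi=0$ almost everywhere. It follows that, almost everywhere,

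$$\beta|\Delta|^2\le b_j|P_j\Delta|\,|x_j-x_j'|-|P_j\Delta|^2\le b_j^2|x_j-x_j'|^2 .$$

For almost every $x_{<j}$, averaging over small balls extends this inequality to all pairs of Lebesgue points in $F_j$. This proves (c). ∎

**Lemma 2 (The linear part after conditioning).** *Let $V$ be as in Lemma 1. Set $\tau=\sqrt{\delta/2}$ and*

$$U_h(x)=V\big(\sqrt{1-\tau^2}\,h+\tau x\big).$$

*There are linear contractions $O(h):F\to\mathbb R^p$, measurable in $h$, such that (9) holds.*

**Proof of Lemma 2.** Let $h,g\sim\gamma$ be independent, and write $\tilde g=\sqrt{1-\tau^2}\,h+\tau g$. Define linear maps from $F_j$ to $\mathbb R^p$ by

$$\Lambda_j(h)=\mathbb E\big[(D_jV)(\tilde g)\,g_j^\top\,\big|\,h\big].$$

The map $\Lambda_j$ depends only on $h_{\le j}$. By Lemma 1(c) and Gaussian integration by parts, its operator norm is at most $\lambda_j=\tau Rb_j$.

Expand $D_jV=\sum_\alpha u_\alpha H_\alpha$ in orthonormal Hermite polynomials. Write $|\alpha|$ for the total degree and $|\alpha|_j$ for the degree in the block $x_j$. Every term has $|\alpha|_j\ge1$. Integration by parts and (7) give

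$$\mathbb E\|\Lambda_j\|_{HS}^2=\tau^2\sum_\alpha|\alpha|_j(1-\tau^2)^{|\alpha|-1}|u_\alpha|^2\ge\tau^2\sum_\alpha(1-\tau^2|\alpha|)\,|u_\alpha|^2.$$

Parts (a) and (b) of Lemma 1 then imply

$$\sum_j\frac{\mathbb E\|\Lambda_j\|_{HS}^2}{\lambda_j}\ge\tau Rs\,(\delta-\tau^2)=\frac{\tau\delta Rs}{2}.$$

Let $\nu=8(n+1)=2\delta^{-1/2}$, so that $2^{1-\nu}\le\delta/4$. Since $\sum_j2^j\lambda_j=\tau Rs$, some residue class $\mathcal R$ modulo $\nu$ satisfies

$$\sum_{j\in\mathcal R}\Big(\frac{\mathbb E\|\Lambda_j\|_{HS}^2}{\lambda_j}-2^{j+1-\nu}\lambda_j\Big)\ge\frac{\tau\delta Rs}{4\nu}\ge\frac{\delta^2}{12}Rs. \tag{11}$$

We define $O_j:F_j\to\mathbb R^p$ recursively. Put $O_j=0$ if $j\notin\mathcal R$. If $j\in\mathcal R$, put $O_j=(I-\Pi_j)\Lambda_j/\lambda_j$, where $\Pi_j$ projects onto the sum of the ranges of the $O_l$ with $l<j$. The $O_j$ are contractions with mutually orthogonal ranges, so $O=\sum_jO_jP_j$ is a contraction. For $j\in\mathcal R$, the rank of $\Pi_j$ is at most $2^{j+1-\nu}$, and therefore

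$$\operatorname{tr}(O_j^\top\Lambda_j)\ge\frac{\|\Lambda_j\|_{HS}^2}{\lambda_j}-2^{j+1-\nu}\lambda_j. \tag{12}$$

Each $O_j$ depends only on $h_{\le j}$. This gives $\mathbb E\langle O_jg_j,(D_lV)(\tilde g)\rangle=0$ for $l\ne j$. For $l<j$, integrate first over $g_j$. For $l>j$, integrate first over $\tilde g_l$, which is standard Gaussian and independent of $(h_{<l},g_{<l})$. The mean of $V$ also contributes zero. Hence

$$\mathbb E\langle O(h)g,U_h(g)\rangle=\sum_j\mathbb E\operatorname{tr}(O_j^\top\Lambda_j),$$

and (11) and (12) prove the first inequality in (9).

For the second, the terms $D_lV$ with $l<j$ contribute to $U_h$ only functions of $x_{<j}$, which $D_j$ annihilates. Since $\tilde g\sim\gamma$, it follows that $\mathbb E\|D_jU_h\|\le\sum_{l\ge j}\|D_lV\|$. Consequently,

$$\sum_j2^{j/2}\,\mathbb E\|D_jU_h\|\le4\sum_l2^{l/2}\|D_lV\|\le4\sqrt{s\,Q(V)}\le4Rs,$$

where the last step uses Lemma 1(b). ∎

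**Lemma 3 (Bound for the higher order terms).** *Let $X$ be isotropic and satisfy Assumption 1. For any coupling of $X$ with $Z\sim\gamma$, the function $\Phi(x)=\mathbb E[X|Z=x]$ satisfies*

$$\|D_j\Phi^{(d)}\|\le2^d\,L\,2^{j/2}\qquad\text{for all }j\text{ and }d.$$

**Proof of Lemma 3.** Let $\mu$ be the law of $X$. If $\mu'$ has finite relative entropy with respect to $\mu$, the entropy inequality shows that its mean $z$ satisfies

$$\langle u,z\rangle\le \operatorname{KL}(\mu'|\mu)+L^2|u|^2/2\qquad\text{for all }u.$$

Thus $|z|^2\le2L^2\operatorname{KL}(\mu'|\mu)$. Applying this to conditional laws gives, for any random vector $W$,

$$\mathbb E\big|\mathbb E[X|W]\big|^2\le2L^2\,I(X;W), \tag{13}$$

where $I(\cdot\,;\cdot)$ is the mutual information.

Take $W=\frac12Z_{\le j}+\frac{\sqrt3}2g_{\le j}$, with $g\sim\gamma$ independent of $(X,Z)$. By the data processing inequality,

$$2I(X;W)\le2I(Z_{\le j};W)=(2^{j+1}-1)\log(4/3)\le2^j.$$

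By (7), the left side of (13) equals $\sum_d4^{-d}\sum_{l\le j}\|D_l\Phi^{(d)}\|^2$. Keeping a single term proves the lemma. ∎
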